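# Selective Learning and Online Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective learner watches an arbitrary data sequence, stops when it likes, and commits to one model for a window of its own choosing. It is judged against the best model for that window. Every finite class can be learned in this way, while some classes of VC dimension one cannot. We determine exactly which classes can. For every model class and every bounded loss, the minimax selective excess risk and the minimax online regret per round have the same limit, and at fixed accuracy the two problems need polynomially related horizons. The limit is unchanged if the learner may look back no further than it predicts ahead. For every binary class of Littlestone dimension $L$, once $L$ exceeds both a constant and $\log^2 n$, the excess risk at horizon $n$ has order $\min\{1,\log L/\log n\}$. We also find the rate of the corresponding uniform law, which is governed by the dual Littlestone dimension.

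## 1 Introduction

Guarantees about future performance usually rest on a probabilistic link between past and future. Drucker [1] found that no such link is needed to forecast the frequency of ones in a binary sequence, so long as the forecaster chooses when to speak and how far ahead to look. Qiao and Valiant [2, 3] developed this into *selective learning*. They showed that, on any sequence of length $n$, a class of $M$ models can be learned with excess risk $O((\log\log M+\log\log n)/\log n)$. They also exhibited a class of VC dimension one that cannot be learned at all [3, Proposition 7]. This leaves open which infinite classes are learnable, and what should replace $M$ in the rate. (Related multiscale arguments appear in [4], and related sampling models in [5]. The results on online learning most relevant here are in [6–10].)

One might expect selective learning to be strictly easier than online learning, since the learner may sit out almost every round. Our aim is to show that this freedom makes no new class learnable, and that the obligation to freeze the model makes none unlearnable.

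**Main results.** The principal result is a two-sided comparison of selective excess risk with online regret, valid for all classes and all bounded losses (Theorem 1). It characterizes selective learnability (Corollary 1), and the characterization extends to learners with bounded recall (Theorem 2). For binary classes we obtain matching upper and lower bounds, class by class, for learning (Theorem 3) and for uniform prediction (Theorem 4). Comparing the two shows that the primal and dual Littlestone dimensions are within one exponential of each other (Corollary 2).

**Notation.** Data points lie in a set $\mathcal Z$. The learner has a set $\mathcal A$ of actions and competes with a nonempty class $\mathcal H\subseteq\mathcal A$. Taking $\mathcal A=\mathcal H$ gives proper learning. We work with rewards $r(a,z)\in[0,1]$, that is, one minus the loss. All random choices are discrete, so no question of measurability arises.

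We extend $r$ bilinearly to distributions $p$ on $\mathcal A$ and finitely supported nonnegative measures $S$ on $\mathcal Z$, and put
$$\Phi(S)=\sup_{h\in\mathcal H}r(h,S).$$
This function is convex and positively homogeneous, hence subadditive. For a set $I$ of times, $S_I=\sum_{s\in I}\delta_{z_s}$, and $P_I=S_I/|I|$ is the empirical distribution. We write $z_1^t$ for $(z_1,\dots,z_t)$. Logarithms are to base two unless marked otherwise, and $c,C$ are positive absolute constants that may change from line to line.

## 2 Block Decompositions

An arbitrary sequence can be viewed as a hierarchy of mixtures [1, 2, 4]. Fix integers $T\ge2$ and $B\ge1$. Split $\{1,\dots,T^B\}$ into $T$ equal intervals, split each of these in turn, and continue down to single times. The resulting *blocks* form a tree, and a block at depth $j$ has length $\ell_j=T^{B-j}$. We need three features of this construction.

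1. The empirical distribution of a block is the uniform mixture of those of its children.
2. A uniformly random child of a uniformly random block at depth $j-1$ is a uniformly random block at depth $j$.
3. Let $j$ be uniform on $\{1,\dots,B\}$, let $v$ be a uniform block at depth $j$, and let $u$ be its parent. If $\Psi$ takes values in $[0,A]$, then summing over $j$ and telescoping gives
$$\mathbf E\big[\Psi(P_v)-\Psi(P_u)\big]\le A/B. \tag{1}$$

With $\Psi=\Phi$, this says that at a typical scale the best model for a component does little better than the best model for the mixture.

## 3 Selective Learning

We start with the online problem. A *strategy* assigns to each history $z_1^{s-1}$ a distribution $p_s$ on $\mathcal A$. Its regret on a set $I$ of rounds is
$$\operatorname{Reg}(I)=\Phi(S_I)-\sum_{s\in I}r(p_s,z_s).$$
Regret is subadditive over disjoint sets, and $|\operatorname{Reg}(I)|\le|I|$. The minimax regret is
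$$R_T=\inf_p\ \sup_{z_1^T}\ \operatorname{Reg}(\{1,\dots,T\}).$$
The class is *online learnable* if $\limsup_T R_T/T\le0$.

The selective learner is tested on just one interval. It must announce that interval in advance and use a single action throughout.

**Definition 1** (after [2, 3]). *A selective learner with horizon $n$ reads $z_1,z_2,\dots$ in order. At some time $t\in\{0,\dots,n-1\}$ it stops and announces a length $w\in\{1,\dots,n-t\}$ and an action $a$. Its decisions may depend on the points already read and on its own coins. With $W=\{t+1,\dots,t+w\}$, its excess risk on a fixed sequence is*
$$\mathbf E\big[\Phi(P_W)-r(a,P_W)\big].$$
*Let $V_n$ be the infimum over learners of the supremum of this quantity over sequences. The class is selectively learnable if $\lim_nV_n\le0$.*

The limit exists because $V_n$ is non-increasing.

To turn a selective learner into an online one, we need a prediction for every round, including rounds on which the learner is very unlikely to be active. We obtain it by conditioning on the event that the current round is the one being scored.

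**Lemma 1.** *Suppose a selective learner with horizon $n$ has excess risk at most $\epsilon$ on every sequence. Then there is an online strategy $p$ for $n$ rounds such that, on every sequence $z_1^n$, some nonempty interval $I$ has $\operatorname{Reg}(I)\le\epsilon|I|$.*

PROOF: Let $q(t,w,a)$ be the probability that the learner stops at $t$ and announces $(w,a)$. It depends on the sequence only through $z_1^t$. Therefore
$$m_s(a)=\sum_{(t,w):\ t<s\le t+w}\frac{q(t,w,a)}{w},\qquad m_s=\sum_am_s(a)$$
depend only on $z_1^{s-1}$. Set $p_s(a)=m_s(a)/m_s$, using any fixed action when $m_s=0$. This is an online strategy, and
$$\mathbf E\,r(a,P_W)=\sum_s\sum_am_s(a)\,r(a,z_s)=\sum_sm_s\,r(p_s,z_s)=\mathbf E\Big[\frac1w\sum_{s\in W}r(p_s,z_s)\Big].$$
The excess risk thus equals $\mathbf E[\operatorname{Reg}(W)/|W|]$. At least one value of $W$ does no worse than this average. $\Box$

One good interval in $n$ rounds is a weak guarantee, since the interval might be a single round. It can, however, be used repeatedly by deleting each good interval from the history as soon as it appears. The bookkeeping resembles the removal of cycles in mean-payoff games [11].

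**Theorem 1.** *For every class and all $n,T\ge1$,*
$$V_n\ \ge\ \frac{R_T}{T}-\frac{2n}{T}. \tag{2}$$
*For $2\le T\le n$,*
$$V_n\ \le\ \frac{R_T}{T}+\frac1{\lfloor\log_Tn\rfloor}. \tag{3}$$

PROOF: For (2), take a selective learner with worst-case excess risk $\epsilon\in[-1,1]$, and let $p$ be the strategy from Lemma 1. Call a nonempty interval $I$ of a sequence *good* if $p$, run on that sequence, has $\operatorname{Reg}(I)\le\epsilon|I|$.

Our online algorithm keeps a list of points, initially empty. In each round it plays what $p$ would play if the list were the entire history. It then appends the new point. If the list now has a good suffix, it deletes one such suffix.

We claim that after every round the list has no good interval. Suppose this was true before the round. Appending a point can only create good intervals that are suffixes. If it creates none, the claim persists. If it creates some, the deletion leaves a prefix of the previous list, and again the claim persists. By Lemma 1, the list therefore has fewer than $n$ entries after every round, so the algorithm is well defined.

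While a point is in the list, the entries before it do not change. Hence the distribution actually played against that point is the one $p$ assigns to its position in the list. It follows that the rounds in each deleted suffix $I$ have actual regret at most $\epsilon|I|$.

After $T$ rounds, the deleted suffixes and the $m<n$ surviving entries partition the rounds. Subadditivity bounds the total regret by
$$\epsilon(T-m)+m\le\epsilon T+2n.$$
Taking the infimum over selective learners proves (2).

For (3), we follow the hybrid construction of [3], with an arbitrary online strategy in place of exponential weights. Fix $\eta>0$ and a strategy with regret at most $R_T+\eta$. Put $B=\lfloor\log_Tn\rfloor$, and draw $v$ and its parent $u$ as in (1). Let $v_1,\dots,v_T$ be the children of $u$, with $v=v_i$.

The learner waits until $v$ is about to start. It draws independent points $Z_k\sim P_{v_k}$ for $k<i$ and feeds them to the online strategy. It then announces the window $v$ and an action drawn from the resulting $p_i$.

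For the analysis, fix $u$ and draw all of $Z_1,\dots,Z_T$. Since $Z_i$ is independent of $p_i$, the regret bound and Jensen's inequality give
$$\sum_{i=1}^T\mathbf E\,r(p_i,P_{v_i})=\mathbf E\sum_{i=1}^Tr(p_i,Z_i)\ge\mathbf E\,\Phi\Big(\sum_{i=1}^T\delta_{Z_i}\Big)-R_T-\eta\ge T\Phi(P_u)-R_T-\eta.$$
Given $u$, the index $i$ is uniform. The excess risk is thus at most $\mathbf E[\Phi(P_v)-\Phi(P_u)]+(R_T+\eta)/T$. Apply (1) and let $\eta\to0$. $\Box$

The reduction behind (2) says that a learner which succeeds once, at a moment of its choosing, can be made to succeed on average indefinitely. Neither direction uses a minimax theorem or uniform convergence, so no regularity of the class is required.

Let $N(\epsilon)$ be the least $n$ with $V_n\le\epsilon$, and let $T(\epsilon)$ be the least $T\ge2$ with $R_T\le\epsilon T$.

**Corollary 1.** *For every class,*
$$\lim_{n\to\infty}V_n=\lim_{T\to\infty}\frac{R_T}{T}.$$
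*In particular, a class is selectively learnable if and only if it is online learnable. For $0<\epsilon\le1$,*
$$T(2\epsilon)\le\lceil2N(\epsilon)/\epsilon\rceil,\qquad N(2\epsilon)\le T(\epsilon)^{\lceil1/\epsilon\rceil}.$$

PROOF: By (2), $\limsup_TR_T/T\le V_n$ for each $n$. By (3), $\lim_nV_n\le R_T/T$ for each $T\ge2$. These give the equality of limits. The horizon bounds follow by substitution in (2) and (3). $\Box$

Known characterizations of online learnability now carry over. When the learner may use any randomized predictor, classification is selectively learnable exactly when the Littlestone dimension is finite. This holds for two labels [6, 7] and for arbitrary label sets [10]. Bounded regression under absolute loss is selectively learnable exactly when the sequential fat-shattering dimension is finite at every positive scale [8].

For a class of $M$ models, $R_T=O(\sqrt{T\log M})$, and (3) returns the bound of [3]. The main novelty is the converse (2). The impossibility results in [3] concern particular classes, whereas (2) applies to all of them.

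## 4 Learners with Bounded Recall

The learner in (3) may look back almost $T$ times as far as it looks ahead. Qiao and Valiant [3] also study learners whose choice of model depends only on the last $w$ points, and show that such learners are much slower on large finite classes. It is natural to ask whether some infinite classes become unlearnable under this restriction.

Say that a learner has **bounded recall** if it draws $(t,w)$, with $w\le t$, before seeing any data, and chooses its action from $z_{t-w+1},\dots,z_t$ and its coins alone. Let $V_n^{\rm rec}\ge V_n$ be the minimax excess risk of such learners.

**Theorem 2.** *For every class, all $T\ge1$ and all $n\ge2$,*
$$V_n^{\rm rec}\le\frac{R_T}{T}+16\sqrt{\frac{T}{\lfloor\log n\rfloor}}.$$
*Consequently $\lim_nV_n^{\rm rec}=\lim_nV_n$.*

With only one block in memory, we cannot run an online strategy across blocks. Instead we extract from the strategy a convex potential, in the spirit of the relaxations of [12], and apply (1) to that potential.

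PROOF: Fix $\epsilon>R_T/T$ and $\eta>0$. Restarting a near-optimal strategy every $T$ rounds gives regret at most $\epsilon m+2T$ on sequences of any length $m$. Define
$$U_0(S)=\inf_p\ \sup_{m\ge0,\ z_1^m}\Big[\Phi\Big(S+\sum_{s\le m}\delta_{z_s}\Big)-\sum_{s\le m}r(p_s,z_s)-\epsilon m\Big].$$
The empty sequence gives $U_0\ge\Phi$. The restarted strategy and subadditivity give $U_0\le\Phi+2T$. If $p$ is the first move of a strategy within $\eta$ of the infimum at $S$, then the continuation of that strategy shows that
$$U_0(S+\delta_z)\le U_0(S)+r(p,z)+\epsilon+\eta\quad\text{for all }z. \tag{4}$$

Let $U(S)$ be the infimum of $\sum_i\lambda_iU_0(S_i)$ over finite convex combinations $S=\sum_i\lambda_iS_i$. Then $U$ is convex. Since $\Phi$ is convex, we still have $\Phi\le U\le\Phi+2T$.

For each $S$, choose a combination within $\eta$ of this infimum. Let $p_S$ be the corresponding mixture of the moves supplied by (4) at the $S_i$. For any finitely supported distribution $\nu$ we can write $S+\nu=\sum_{i,z}\lambda_i\nu(z)(S_i+\delta_z)$, and so
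$$U(S+\nu)\le U(S)+r(p_S,\nu)+\epsilon+2\eta. \tag{5}$$

We now describe the learner. Put $K=\lfloor\log n\rfloor$. We may assume $T\le K$, since otherwise the bound is trivial. Let $b_0=\lceil\sqrt{TK}\rceil$, and draw $b$ uniformly from $\{b_0+1,\dots,2b_0\}$. Independently, draw $u$ as in (1) from the binary block tree of depth $K$. Let $\mu$ and $\nu$ be the empirical distributions of the left and right halves of $u$. The learner stops between the halves, announces the right half, and plays $p_{(b-1)\mu}$. It has bounded recall.

For distributions $\pi$, let $\Psi_b(\pi)=U(b\pi)/b$, which lies in $[0,1+2T/b]$. Put
$$g(x)=\Psi_b\big((1-x)\mu+x\nu\big),\qquad G_b=g(0)+g(1)-2g(1/2)\ge0.$$
For $x\le1/2$, convexity at the points $x,1/2,1$ gives
$$g(x)\ge2(1-x)g(1/2)-(1-2x)g(1)=(1-x)g(0)+xg(1)-(1-x)G_b.$$
Take $x=1/b$, multiply by $b$, and use $\Psi_b\ge\Phi$:
$$U\big((b-1)\mu+\nu\big)\ge(b-1)\Psi_b(\mu)+\Phi(\nu)-bG_b.$$
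Write $\gamma_b=U(b\mu)-b\Phi(\mu)\in[0,2T]$. Combining the last display with (5) yields
$$\Phi(\nu)-r(p_{(b-1)\mu},\nu)\le\epsilon+2\eta+(\gamma_{b-1}-\gamma_b)+\frac{\gamma_b}{b}+bG_b.$$

On averaging over $b$, the difference in parentheses telescopes and contributes at most $2T/b_0$. The term $\gamma_b/b$ also contributes at most $2T/b_0$. For fixed $b$, inequality (1) gives $\mathbf EG_b\le2(1+2T/b)/K$. The excess risk is therefore at most
$$\epsilon+2\eta+\frac{4T}{b_0}+\frac{4b_0+4T}{K}\le\epsilon+2\eta+16\sqrt{T/K}.$$
Let $\epsilon\downarrow R_T/T$ and $\eta\downarrow0$. The statement about limits follows from Corollary 1. $\Box$

## 5 Classes of Binary Functions

The two horizon bounds in Corollary 1 differ by an exponent of order $1/\epsilon$. For binary classification, we now show that this exponent is necessary for every class of large dimension.

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and $\mathcal Z=\mathcal X\times\{0,1\}$. An action is any randomized classifier, and its reward is the probability of a correct label. A complete binary tree with nodes labeled by elements of $\mathcal X$ is *shattered* if, for every branch, some $h\in\mathcal H$ outputs at each node of the branch the direction taken there. The **Littlestone dimension** $L$ is the supremum of the depths of shattered trees. It equals the optimal deterministic mistake bound on sequences labeled by a member of the class [6].

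We use two bounds of Alon et al. [9] for classes with $1\le L<\infty$. First, $R_T\le C\sqrt{LT}$. Second, if $\sigma_1,\sigma_2,\dots$ are independent uniform signs and each $x_k$ is a function of $\sigma_1^{k-1}$, then
$$\mathbf E\sup_{h\in\mathcal H}\sum_{k\le m}\sigma_kh(x_k)\le C\sqrt{Lm}. \tag{6}$$

**Theorem 3.** *Let $\mathcal H$ have Littlestone dimension $L$. If $T\ge27$ and $B\ge1$ are integers with $BT\le L$ and $n\le T^B$, then $V_n\ge1/(32B)$. Consequently, whenever $n\ge2$ and $L\ge\max\{27^2,\log^2n\}$,*
$$c\min\Big\{1,\frac{\log L}{\log n}\Big\}\le V_n\le C\min\Big\{1,\frac{\log L}{\log n}\Big\}.$$

The lower bound runs $B$ random walks down the shattered tree at once, one for each time scale. The difficulty is that a window may straddle block boundaries at many scales, so the competing hypothesis must be chosen with care.

PROOF: *The sequence.* Use the $T$-ary block tree of depth $B$. Give each non-root block $v$ an independent uniform label $y_v\in\{0,1\}$.

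Form a list $\mathcal C(v)$ as follows. For each depth $j$ from $1$ to the depth of $v$, list the earlier siblings of the depth-$j$ block containing $v$, in order, and then that block itself. The list ends with $v$ and has at most $BT$ entries. If $u$ is in $\mathcal C(v)$, then $\mathcal C(u)$ is a prefix of $\mathcal C(v)$.

Let $x_v$ be the point reached in the shattered tree by following the labels of all entries of $\mathcal C(v)$ except the last. In particular, $x_v$ does not depend on $y_v$. For each time $s$, viewed as a block of length one, shattering provides $h_s\in\mathcal H$ with
$$h_s(x_v)=y_v\quad\text{for all }v\in\mathcal C(s).$$
We choose $h_s$ as a function of those labels only. At each time $s$, independently, pick one of the $B$ non-root blocks $v$ containing $s$ uniformly at random, and set $z_s=(x_v,y_v)$.

*What the learner knows.* Suppose the learner stops at $t$ and announces $(w,a)$. Call a block *old* if it begins at or before $t$, and *fresh* otherwise. Condition on the learner's coins, all old labels, and the choices of blocks up to time $t$. These determine $z_1^t$ and the announcement. The fresh labels remain independent and uniform.

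Fix a time $s\in W$ as a function of $(t,w)$, and put
$$\Delta_v=2\,\mathbf E\big[r(h_s,(x_v,y_v))-r(a,(x_v,y_v))\big],$$
where the expectation is conditional. On a fresh block, $a$ is right with probability $1/2$. So is $h_s$, unless the block is in $\mathcal C(s)$. This gives:

| | $v\in\mathcal C(s)$ | $v\notin\mathcal C(s)$ |
|---|---|---|
| $v$ fresh | $\Delta_v=1$ | $\Delta_v=0$ |
| $v$ old | $\Delta_v\ge0$ | $\Delta_v\ge-2$ |

The conditional excess risk is at least
$$\frac1{2Bw}\sum_v|v\cap W|\,\Delta_v. \tag{7}$$

*Choosing $s$.* For $1\le j\le B$, let $e_j=(-t)\bmod\ell_j$ and $o_j=\min\{w,e_j\}$. Thus $o_j$ is the number of times in $W$ covered by an old block of depth $j$. Put $o_0=w$. The $o_j$ are non-increasing, and $o_B=0$. Let $k$ be the first index with $o_{k+1}\le o_k/3$, and take $s=t+o_k$.

We claim that $o_k\ge w/9$. Let $m$ be the first depth with $\ell_m\le w$. For $1\le j<m$, either $e_j=e_{m-1}$ or $e_j\ge\ell_{m-1}>w$. Hence $o_0,\dots,o_m$ has at most two strict decreases. Before index $k$, each decrease is by a factor less than three, so $o_{\min\{k,m\}}\ge w/9$. If $k>m$, then
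$$o_{m+1}<\ell_{m+1}\le w/27\le o_m/3,$$
contradicting the choice of $k$. So $k\le m$, and the claim follows.

*Summing over depths.* An old block of depth at most $k$ that meets $W$ contains $s$. An old block of depth $k+1$ that meets $W$ is an earlier sibling of the block containing $s$. All of these are in $\mathcal C(s)$. So the old blocks contribute at least $-2\sum_{j\ge k+2}o_j$ to the sum in (7).

Now let $J=\{t+o_{k+1}+1,\dots,s\}$, so that $|J|\ge2o_k/3$. Since $o_{k+1}=e_{k+1}$, the interval $J$ starts at the beginning of a block of every depth $j\ge k+1$. Whenever $J$ lies inside one block of depth $j-1$, all depth-$j$ blocks meeting $J$ are fresh and belong to $\mathcal C(s)$. They then contribute at least $|J|$.

This happens for $j=k+1$. It also happens for each $j\ge k+2$ with $\ell_{j-1}\ge o_k$, and at those depths the gain covers the loss, because $2o_j\le2o_k/3\le|J|$. At the remaining depths $\ell_{j-1}<o_k$, so the losses total at most $2\sum\ell_j\le2o_k/(T-1)$. Therefore (7) is at least
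$$\frac{o_k}{2Bw}\Big(\frac23-\frac2{26}\Big)\ge\frac1{18B}\cdot\frac{23}{39}\ge\frac1{32B}.$$
This holds for every announcement. Averaging shows that some fixed sequence forces the same excess risk.

*The rate.* For infinite $L$, take $B=1$ and $T=\max\{27,n\}$. For finite $L$, take $T=\lfloor\sqrt L\rfloor$ and $B=\lceil\log_Tn\rceil$. Then $B\le\log n\le\sqrt L$, so $BT\le L$ and the lower bound follows.

The upper bound is trivial if $n<L^2$. Otherwise, apply (3) with $T=L^2$, and note that $R_T/T\le C/\sqrt L\le C/\log n$. $\Box$

For any finite $L\ge1$ and $n\ge4$, taking $T=L\lceil\log n\rceil^2$ gives $V_n\le C(\log L+\log\log n)/\log n$ in the same way.

For independent data, learning and uniform convergence are governed by the same dimension. Here they are not. Given a class $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$, let a selective *forecaster* stop as in Definition 1 and announce a number $a(f)$ for each $f\in\mathcal F$. Let $D_n$ be the minimax value of
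$$\mathbf E\sup_{f\in\mathcal F}\big|a(f)-P_Wf\big|^2.$$
Summing the single-function bound of [1, 2] gives $D_n=O(|\mathcal F|/\log n)$. The correct parameter is the **dual Littlestone dimension** $L^*$, which is the Littlestone dimension of the class of evaluations $f\mapsto f(z)$, $z\in\mathcal Z$.

**Theorem 4.** *For every $\mathcal F$ with $L^*\ge1$ and every $n\ge2$,*
$$c\min\Big\{1,\frac{L^*}{\log n}\Big\}\le D_n\le C\min\Big\{1,\frac{L^*}{\log n}\Big\}.$$
*The upper bound is attained by forecasting the empirical means of the preceding $w$ points.*

The upper bound is a form of the duality between martingale type and cotype [13]. The lower bound runs the two-valued martingale of [2] once for each level of a shattered tree.

PROOF: *Upper bound.* We may assume $L^*<\infty$. We first need a weighted form of (6) for the dual class. If $f_k\in\mathcal F$ and $\alpha_k\ge0$ are functions of $\sigma_1^{k-1}$, then
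$$\mathbf E\sup_z\sum_{k\le K}\sigma_k\alpha_kf_k(z)\le C\Big(L^*\,\mathbf E\sum_{k\le K}\alpha_k^2\Big)^{1/2}. \tag{8}$$

To see this, consider first an unweighted sum stopped at a stopping time $\tau$ of finite mean. Split it into the ranges $2^j\le k<2^{j+1}$. Within a range, the supremum over $z$ of the partial sum is a submartingale. By optional stopping and (6), that range contributes at most $C\sqrt{L^*2^j}\,\mathbb P(\tau\ge2^j)$. Summing over $j$ gives at most $C\sqrt{L^*}\,\mathbf E\sqrt\tau\le C\sqrt{L^*\,\mathbf E\tau}$.

For positive integer weights, generate $\sigma_k$ by running a simple random walk until it reaches $\pm\alpha_k$, using the function $f_k$ at every step. The steps sum to $\sigma_k\alpha_k$, and their conditional expected number is $\alpha_k^2$. The stopped bound then gives (8). Scaling and continuity extend it to all nonnegative weights.

Now put $K=\lfloor\log n\rfloor$, and descend the binary block tree along a uniformly random path $u_0,\dots,u_K$. Let
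$$\alpha_k=\sup_f|P_{u_k}f-P_{u_{k-1}}f|.$$
This is the same for both children of $u_{k-1}$. It is attained by some $f_k$ depending only on $u_{k-1}$, since empirical means take finitely many values. Let $\sigma_k=1$ if the path enters the child with the larger mean of $f_k$, breaking ties by a fixed rule, and $\sigma_k=-1$ otherwise.

If $Z$ is the data point at the final leaf, then $\mathbf E[\sigma_kf_k(Z)\mid\sigma_1^{k-1}]=\alpha_k$. Hence, by (8),
$$A:=\mathbf E\sum_k\alpha_k^2=\mathbf E\sum_k\sigma_k\alpha_kf_k(Z)\le C\sqrt{L^*A},$$
and so $A\le CL^*$. The forecaster chooses $k$ uniformly and predicts the right half of $u_{k-1}$ by its left half. Its error is $2\alpha_k$, which gives $D_n\le4A/K$.

*Lower bound.* Put $K=\lceil\log n\rceil$, $d=\min\{L^*,K\}$ and $m=\lceil K/d\rceil$. Take a shattered dual tree of depth $d$, and the binary block tree of depth $md$.

A block at depth $qm+i$, with $0\le i<m$, carries $q$ fixed bits and a number $\xi\in\{\pm\sqrt{i/m}\}$. Each child inherits the bits and independently draws $\xi'\in\{\pm\sqrt{(i+1)/m}\}$ with mean $\xi$. This draw has variance $1/m$. When $i+1=m$, the child records $(1+\xi')/2$ as a new fixed bit and resets its number to zero. Each leaf then has $d$ bits, and receives a data point realizing that branch of the dual tree.

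Any window $W$ contains a non-root block $v$ with $|v|\ge w/4$. Fix such a choice for each window. On the event that $W$ is announced, condition on the forecaster's coins and on all draws outside $v$ and its descendants. These determine the announcement. They also determine the function $f$ reached in the dual tree by the fixed bits of the parent of $v$.

Given also the draw $\xi'$ at $v$, the mean of $P_vf$ is $(1+\xi')/2$. The conditional variance of $P_vf$ is therefore at least $1/(4m)$, and that of $P_Wf$ is at least $1/(64m)$. Thus $D_n\ge1/(64m)\ge d/(128K)$. $\Box$

At a small fixed accuracy, then, learning needs a horizon polynomial in $L$, while uniform prediction needs one exponential in $L^*$. Since uniform prediction suffices for learning, the two dimensions constrain each other.

**Corollary 2.** *The Littlestone dimension $L$ and dual Littlestone dimension $L^*$ of any binary class satisfy $L\le2^{C(L^*+1)}$ and $L^*\le2^{C(L+1)}$.*

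PROOF: Apply Theorem 4 to the reward functions $(x,y)\mapsto\mathbf 1\{h(x)=y\}$. Their dual class consists of the dual of $\mathcal H$ together with its complements. Its Littlestone dimension is at most $2L^*+1$: run an optimal mistake-bounded learner for the first part, and switch to one for the second after $L^*+1$ mistakes.

Choosing the hypothesis with the largest forecast costs at most twice the uniform error. For any integer $n$ with $27\le n\le L$, Theorem 3 with $B=1$ and $T=n$ therefore gives
$$\frac1{32}\le V_n\le C\sqrt{\frac{2L^*+1}{\log n}}.$$
This proves the first inequality, which is trivial when $L<27$. Exchanging points and functions proves the second. $\Box$

The general bound we know of in the literature is doubly exponential [14]. One exponential is necessary, since the $M$ coordinate functions on $\{0,1\}^M$ have $L=\lfloor\log M\rfloor$ and $L^*=M$.

## 6 Discussion and future work

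Selective learning, selective learning with bounded recall, and online learning have the same limiting value for every class and every bounded loss. They differ only in how quickly that value is approached.

We have not determined these speeds in every case. For binary classes, our matching bounds on $V_n$ require $L$ to exceed both a constant and $\log^2n$. We also do not claim that the rate in Theorem 2 is optimal, and for finite classes [3] gives a better one. For general losses, Corollary 1 places the selective horizon between roughly the online horizon and its power $1/\epsilon$. Binary classes of large dimension all lie at the upper end, and it would be interesting to know what determines the exponent in other problems.
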